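\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf Infinite divisibility of common-shock phase-type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of annual claim counts can be generated by a compound Poisson process only if it is infinitely divisible. We determine which of the bivariate common-shock discrete phase-type (CDPH) distributions of Bladt, Cheung, Peralta and Woo have this property. Up to a shift, each of them is the law of $(Z+V_1,Z+V_2)$ for independent compound Poisson variables $Z,V_1,V_2$. We characterize the triples that occur, and find that the shock $Z$ need not be phase-type. The additive form follows from a result valid in any dimension, in discrete and continuous time: if the total reward vector of a finite terminating Markov chain is infinitely divisible, then each jump of the associated L\'evy process lies in the linear span of the rewards of a single communicating class. We also study how well CDPH distributions with $n$ phases can approximate a fixed infinitely divisible law on $\N^2$ that is not of the additive form. The total variation error is at least the reciprocal of a tower of twos of height $2n+o(n)$. For one explicit such law, an error below the reciprocal of a tower of height $n$ is attained.
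\end{abstract}

\section{Introduction}

Phase-type distributions owe much of their use in risk theory to their closure properties. Sums, mixtures, minima and maxima of independent phase-type variables are again phase-type, so that calculations can be carried out with matrices throughout (see Bladt and Nielsen (2017) for an account). Multivariate versions were built from entrance times by Assaf et al.\ (1984), from accumulated rewards by Kulkarni (1989) and Navarro (2019), and from a shared initial state by Bladt (2023) and Bladt and Yslas (2023). A recent comparison of multivariate classes is given in Peralta (2026).

A second tradition models dependent claims through Poisson streams of events, some of which hit several business lines at once (e.g.\ Holgate (1964), Lindskog and McNeil (2003)). The resulting counts are infinitely divisible. This is what allows an annual model to be rescaled to a quarter, or to a fraction of the exposure. In the simplest such model the counts are $(Z+V_1,Z+V_2)$, where the common shock $Z$ and the individual parts $V_1,V_2$ are independent. Bladt, Cheung, Peralta and Woo (2025) brought the two traditions together in their class of \emph{common-shock discrete phase-type} (CDPH) distributions, for which Bladt, Peralta and Yslas (2025) gave a continuous counterpart. In the CDPH class the three summands are independent only conditionally on a hidden Markov state. The class contains every finitely supported law on $\N^2$, and its authors showed that it is closed under addition of independent vectors. It is natural to ask about the reverse operation: \emph{which CDPH vectors can be split into arbitrarily many independent and identically distributed pieces?}

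In one dimension, hidden states often coexist with infinite divisibility. For instance, every mixture of geometric laws on $\N$ is infinitely divisible (see Steutel and van Harn (2004)). In several dimensions, general criteria were given by Horn and Steutel (1978), and Dwass and Teicher (1957) proved that an infinitely divisible vector with Poisson marginals is a sum of independent shocks. Transforms that are negative powers of a polynomial were studied by Griffiths (1984), Bernardoff (2006) and Scott and Sokal (2014), among others. The hidden state of a CDPH distribution, however, acts on the \emph{numerator} of the transform, which is absent from those three works. The closest earlier result we know of concerns a single family: the Marshall--Olkin bivariate exponential law is infinitely divisible only in degenerate cases (see Chapter 10 of Balakrishnan and Lai (2009)).

In this paper we answer the question, and we also quantify the answer. There are three main results. First, Proposition \ref{prop:jumps} shows that the denominator of an infinitely divisible rational transform restricts the directions of the jumps, whatever the numerator may be. It applies in every dimension, and it extends the Marshall--Olkin example to the whole class of Assaf et al.\ (1984). Second, Proposition \ref{prop:char} gives a necessary and sufficient description of the infinitely divisible CDPH distributions. All of them have the form $(Z+V_1,Z+V_2)$ with independent summands, up to a shift. Third, Propositions \ref{prop:fast} and \ref{prop:slow} concern the infinitely divisible laws on $\N^2$ that are not of this form. For each of them, the error of approximation with $n$ phases obeys a lower bound of tower type. An example shows that the tower cannot be avoided, and that its height is correct to within an asymptotic factor of two.

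Section \ref{sec:back} collects the background. Section \ref{sec:jumps} locates the jumps and applies the result to several multivariate classes. Section \ref{sec:char} contains the characterization, Section \ref{sec:approx} treats approximation, and Section \ref{sec:concl} concludes with some open questions.

\section{CDPH distributions and infinite divisibility}\label{sec:back}

We write $\N=\{0,1,2,\dots\}$ and abbreviate probability generating function to pgf. For $z=(x,y)$ and $u=(u_1,u_2)\in\N^2$, we let $z^u=x^{u_1}y^{u_2}$ and $|u|=u_1+u_2$.

\subsection{Background on DPH and CDPH}

Let $\mathcal P$ be the set of power series $a(t)=\sum_{m\ge0}(\bm\beta\bm T^m\bm v)t^m$ with $a(1)<\infty$, where the row vector $\bm\beta$, the square matrix $\bm T$ and the column vector $\bm v$ are non-negative. Once the states that contribute nothing are deleted, $\bm T$ has spectral radius below one, and conjugation by $\diag((\bm I-\bm T)^{-1}\bm v)$ turns it into a subprobability matrix. Hence $\mathcal P$ consists of the non-negative multiples of the pgf's of $\tau-1$, where $\tau$ is discrete phase-type (DPH). It is closed under addition, under multiplication by $t$, and under division by $t$ when $a(0)=0$.

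For a power series $a(t)=\sum a_mt^m$, let $\rho(a)$ be the reciprocal of its radius of convergence. Its \emph{sections modulo} $L$ are the series $\sum_m a_{r+mL}t^m$, $0\le r<L$. We use the following theorems of Berstel and of Soittola (1976); see Chapter 8 of Berstel and Reutenauer (2011), and Maier (1991) for the phase-type setting.
\begin{itemize}
\item[(B)] If $a\in\mathcal P$ and $t_0$ is a pole of $a$ of minimal modulus, then $t_0/|t_0|$ is a root of unity.
\item[(S)] Let $a$ be rational, with non-negative coefficients and $a(1)<\infty$. Suppose that, for some $L$, each section modulo $L$ is a polynomial or has exactly one pole of minimal modulus. Then $a\in\mathcal P$.
\end{itemize}

In the CDPH construction, two Markov chains start together according to $\bm\alpha$ and move together in a finite set $\mathcal E$ according to $\bm P$. They enter a finite set $\mathcal S$ according to $\bm U$, and then move independently according to $\bm Q_1$ and $\bm Q_2$ until they terminate at times $\tau_1,\tau_2\ge2$. The rows of $(\bm P\ \,\bm U)$ sum to one, and $\bm P,\bm Q_1,\bm Q_2$ are subprobability matrices with spectral radius below one. We call $n=|\mathcal E|+|\mathcal S|$ the \emph{order}. Shifts do not affect infinite divisibility, so by a CDPH distribution we mean the law of $(\tau_1-2,\tau_2-2)$ on $\N^2$. By Corollary 2.2 of Bladt, Cheung, Peralta and Woo (2025), its pgf is
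\begin{equation}\label{eq:pgf}
G(x,y)=\sum_{j\in\mathcal S}A_j(xy)B_j(x)C_j(y),
\end{equation}
where, with $\bm q_i=\bm1-\bm Q_i\bm1$,
\[
A_j(t)=(\bm\alpha(\bm I-t\bm P)^{-1}\bm U)_j,\quad
B_j(x)=((\bm I-x\bm Q_1)^{-1}\bm q_1)_j,\quad
C_j(y)=((\bm I-y\bm Q_2)^{-1}\bm q_2)_j.
\]
The polynomial
\begin{equation}\label{eq:den}
\Delta(x,y):=\det(\bm I-xy\bm P)\det(\bm I-x\bm Q_1)\det(\bm I-y\bm Q_2)
\end{equation}
has no zero in the closed unit bidisc. Both $\Delta$ and $G\Delta$ are polynomials of total degree at most $2n$.

\begin{lemma}\label{lem:repr}
A pgf on $\N^2$ is CDPH if and only if it is a finite sum of products $a(xy)b(x)c(y)$ with $a,b,c\in\mathcal P$.
\end{lemma}

\begin{proof}
Necessity is \eqref{eq:pgf}. For sufficiency, block-diagonal parameters produce finite mixtures, so it is enough to treat one product of pgf's. Let $a,b,c$ have DPH parameters $(\bm\alpha,\bm P)$, $(\bm\beta_1,\bm T_1)$ and $(\bm\beta_2,\bm T_2)$. Take $\bm U=(\bm1-\bm P\bm1)(\bm\beta_1\otimes\bm\beta_2)$, $\bm Q_1=\bm T_1\otimes\bm I$ and $\bm Q_2=\bm I\otimes\bm T_2$ in \eqref{eq:pgf}.
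\end{proof}

\subsection{Background on infinite divisibility}

A random vector $X$ in $[0,\infty)^d$ is infinitely divisible if and only if, for $\theta\in(-\infty,0]^d$,
\begin{equation}\label{eq:LK}
M(\theta):=\mathbb E\big(e^{\ip\theta X}\big)=\exp\Big(\ip k\theta+\int(e^{\ip\theta u}-1)\,\nu(du)\Big).
\end{equation}
Here $k\in[0,\infty)^d$ is the drift, and the L\'evy measure $\nu$ on $[0,\infty)^d\setminus\{0\}$ integrates $\min\{1,\|u\|\}$. If $M$ is finite near the origin, then \eqref{eq:LK} holds there too. If $X$ takes values in $\N^d$, then $k\in\N^d$ and $\nu$ is a finite measure on $\N^d$, so that $X-k$ is compound Poisson. See Sections 24 and 25 of Sato (1999) for these facts.

Define the \emph{shock lines}
\[
\mathcal L:=\{u\in\N^2:\ u_1=0,\ \text{or}\ u_2=0,\ \text{or}\ u_1=u_2\}.
\]
We call an infinitely divisible law on $\N^2$ \emph{classical} if $\nu$ is concentrated on $\mathcal L$. Equivalently, it is the law of $k+(Z+V_1,Z+V_2)$ for independent compound Poisson variables $Z,V_1,V_2$ on $\N$, any of which may be zero.

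\section{Jumps of infinitely divisible matrix distributions}\label{sec:jumps}

The idea of this section is to multiply the L\'evy measure by a non-negative polynomial that vanishes in the directions seen by the denominator. This preserves positivity and removes the denominator from the transform. The remaining singularities come from the numerator, and they turn out to have the wrong sign.

\subsection{Rational transforms and the support of the L\'evy measure}

Let $\mathcal R$ be either $\R[\theta_1,\dots,\theta_d]$ or $\R[e^{\pm\theta_1},\dots,e^{\pm\theta_d}]$. The first ring serves for continuous models and the second for discrete ones. Both have unique factorization and are closed under directional derivatives $\partial_w$. Given non-zero $w_1,\dots,w_m\in\R^d$, with $m\ge1$, put
\[
\omega(u):=\prod_{i=1}^m\ip{w_i}u^2,\qquad \mathcal D:=\prod_{i=1}^m\partial_{w_i}^2.
\]
Call an irreducible $F\in\mathcal R$ \emph{flat} if $F$ divides $\partial_{w_i}F$ for some $i$. For non-zero $N\in\mathcal R$, let $N_0$ be the product of the non-flat irreducible factors of $N$, with their multiplicities. A zero $\theta^*\in\C^d$ of $N_0$ is \emph{regular} if exactly one of the distinct factors $F$ of $N_0$ vanishes at $\theta^*$, and $\omega(\nabla F(\theta^*))\ne0$.

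\begin{lemma}\label{lem:local}
Let $H:=\mathcal D\log N$, a meromorphic function on $\C^d$.
\begin{itemize}
\item[(i)] If $F$ is flat, then $\partial_{w_i}F$ is a constant multiple of $F$ for some $i$. Consequently, $H=\mathcal D\log N_0$.
\item[(ii)] The zeros of $N_0$ that are not regular lie in an algebraic set of codimension at least two, in the variables $\theta_j$ or $e^{\theta_j}$ respectively.
\item[(iii)] If $\theta$ tends to a regular zero through points where $N_0\ne0$, then $|H(\theta)|\to\infty$. If these points are real, then $H(\theta)\to-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\partial_wF=FR$ with $R\in\mathcal R$. In the first ring, comparing degrees gives $R=0$. In the second, the Newton polytope of $\partial_wF$ is contained in that of $F$. Since Newton polytopes add under multiplication, $R$ is constant. In both cases $\partial_w^2\log F=0$. As $\mathcal D$ also annihilates logarithms of units, (i) follows.

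A zero that is not regular is a common zero of two distinct factors of $N_0$, or of a factor $F$ and some $\partial_{w_i}F$. Each such pair is coprime over $\R$, and hence over $\C$. This proves (ii).

By induction on $r$, for any directions $v_1,\dots,v_r$ there is an $R\in\mathcal R$ with
\[
\partial_{v_1}\cdots\partial_{v_r}\log F=\frac{(-1)^{r-1}(r-1)!\prod_{j}\partial_{v_j}F+FR}{F^r}.
\]
Thus, near a regular zero belonging to a factor $F$ of multiplicity $\kappa$,
\[
H=\frac{-\kappa\,(2m-1)!\,\omega(\nabla F)+O(|F|)}{F^{2m}}.
\]
At real points near a real regular zero we have $\omega(\nabla F)>0$ and $F^{2m}\ge0$. This gives (iii).
\end{proof}

\begin{proposition}\label{prop:jumps}
Let $X$ be an infinitely divisible random vector in $[0,\infty)^d$. Suppose that, near the origin, $M$ is finite and
\[
M=\frac{N}{\Delta_1\cdots\Delta_m},\qquad N,\Delta_i\in\mathcal R,\quad \Delta_i(0)\ne0,
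\]
where $\Delta_i(\theta)$ depends only on the orthogonal projection of $\theta$ onto a linear subspace $\mathcal W_i\subseteq\R^d$. Then the L\'evy measure of $X$ is concentrated on $\mathcal W_1\cup\dots\cup\mathcal W_m$.
\end{proposition}

\begin{proof}
Fix $u^*$ outside the union, and choose $w_i\perp\mathcal W_i$ with $\ip{w_i}{u^*}\ne0$. Since $\omega>0$ near $u^*$, it suffices to show that the positive measure $\mu(du):=\omega(u)\nu(du)$ vanishes. We have $\partial_{w_i}\Delta_i=0$, so applying $\mathcal D$ to the logarithm of \eqref{eq:LK} gives
\begin{equation}\label{eq:mu}
\int e^{\ip\theta u}\mu(du)=\mathcal D\log N(\theta)=H(\theta)
\end{equation}
near the origin. Note that $N_0(0)\ne0$.

By Lemma \ref{lem:local}(ii), the real zeros of $N_0$ that are not regular lie in finitely many manifolds of dimension at most $d-2$. For almost every $\xi\in\R^d$, the line $\R\xi$ therefore avoids them. Fix such a $\xi$, and put
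\[
\varphi(t):=\int e^{t\ip\xi u}\mu(du),\qquad t_0:=\sup\{t>0:\varphi(t)<\infty\}.
\]
By analytic continuation, $\varphi(t)=H(t\xi)$ for those $t\in[0,t_0)$ that are not among the isolated zeros of $t\mapsto N_0(t\xi)$.

Suppose that $t_0<\infty$. By Landau's theorem, the Laplace transform of a positive measure cannot be continued analytically through the real point of its abscissa of convergence (Widder (1941), Chapter II, Theorem 5b). Hence $N_0(t_0\xi)=0$. This zero is real and regular, so $H(t\xi)\to-\infty$ as $t\uparrow t_0$. This contradicts $\varphi\ge0$.

The integral in \eqref{eq:mu} is thus finite for almost all $\theta\in\R^d$, and by convexity for all of them. It defines an entire function, which agrees with $H$ wherever $N_0\neq0$. By Lemma \ref{lem:local}(iii), $N_0$ has no regular zero in $\C^d$. If $N_0$ had an irreducible factor, its zero set would be a non-empty hypersurface, which contains regular zeros by Lemma \ref{lem:local}(ii). Therefore $N_0=1$, so that $H=0$ and $\mu=0$.
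\end{proof}

\subsection{Consequences for multivariate phase-type classes}

Consider a terminating Markov chain on finitely many transient states, which earns a non-negative reward vector $r(j)$ per unit of time in state $j$. The laws of the total reward form the class $\operatorname{MPH}^*$ of Kulkarni (1989) in continuous time. In discrete time, with $r(j)\in\N^d$, they form the class $\operatorname{MDPH}^*$ of Navarro (2019). For a communicating class $\mathcal C$ of the chain, let $\mathcal W_{\mathcal C}:=\operatorname{span}\{r(j):j\in\mathcal C\}$.

\begin{corollary}\label{cor:reward}
If an $\operatorname{MPH}^*$ or $\operatorname{MDPH}^*$ vector is infinitely divisible, then its L\'evy measure is concentrated on $\bigcup_{\mathcal C}\mathcal W_{\mathcal C}$. Up to a constant, the vector is therefore distributed as a sum of independent infinitely divisible vectors, one in each $\mathcal W_{\mathcal C}$.
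\end{corollary}

\begin{proof}
In continuous time, with initial vector $\bm\pi$ and subintensity matrix $\bm S$, we have
\[
M(\theta)=\bm\pi\big(-\bm S-\diag(\ip{r(j)}\theta)\big)^{-1}(-\bm S\bm1)
\]
near the origin. After ordering the classes, the matrix being inverted is block triangular. Its determinant is a product over the classes. The factor for $\mathcal C$ is non-zero at the origin and depends only on the projection of $\theta$ onto $\mathcal W_{\mathcal C}$. In discrete time, with subprobability matrix $\bm T$, the same holds for $\bm I-\diag(e^{\ip{r(j)}\theta})\bm T$. Now apply Proposition \ref{prop:jumps}, and split $\nu$ into pieces carried by the individual subspaces.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $X$ be infinitely divisible.
\begin{itemize}
\item[(i)] If $X$ is CDPH, then its law is classical.
\item[(ii)] If $X$ belongs to the continuous common-shock class of Bladt, Peralta and Yslas (2025), with scaling factors $a_1,a_2$, then it is distributed as $(a_1Z+V_1,a_2Z+V_2)$ with $Z,V_1,V_2$ independent.
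\item[(iii)] If $X$ belongs to the class of Assaf et al.\ (1984), then it is distributed as $\sum_AZ_A\bm1_A$. Here $A$ runs over the non-empty subsets of $\{1,\dots,d\}$, $\bm1_A$ is the indicator vector of $A$, and the variables $Z_A$ are independent.
\item[(iv)] If the law of $X$ is a finite mixture of products of phase-type laws, all continuous or all discrete, then the coordinates of $X$ are independent.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use \eqref{eq:den} with $x=e^{\theta_1}$ and $y=e^{\theta_2}$. In (ii), the denominator is a product of polynomials in $a_1\theta_1+a_2\theta_2$, in $\theta_1$ and in $\theta_2$. In (iv), it is a product of polynomials in one coordinate each. In (iii), $X_i$ is the entrance time into a closed set of states, so $r_i(j)$ is the indicator that $j$ lies outside that set. Thus $r(j)$ is a zero-one vector that is constant on communicating classes, and Corollary \ref{cor:reward} applies. In (ii) and (iii), the drift is absorbed into the individual terms.
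\end{proof}

Part (iv) covers the classes of Bladt (2023) and Bladt and Yslas (2023), as well as the finite multivariate Erlang mixtures of Lee and Lin (2012).

\section{Characterization of infinitely divisible CDPH distributions}\label{sec:char}

It remains to decide which classical laws are CDPH. We begin with a univariate lemma.

\begin{lemma}\label{lem:uni}
Let $a$ be a non-constant rational pgf of a compound Poisson law on $\N$, so that $0<\rho(a)<1$.
\begin{itemize}
\item[(i)] We have $a\in\mathcal P$ if and only if $t_0/|t_0|$ is a root of unity for every pole $t_0$ of minimal modulus.
\item[(ii)] If $a\in\mathcal P$ and $0<\kappa<\rho(a)$, then $(1-\kappa^Lt^L)a(t)\in\mathcal P$ for all sufficiently large multiples $L$ of some positive integer.
\end{itemize}
\end{lemma}

\begin{proof}
The condition in (i) is necessary by (B). Assume that it holds, write $\rho=\rho(a)$, and let $L_0$ be a common order of the roots of unity involved. Partial fractions give a number $\rho'<\rho$ and real polynomials $\pi_r$, $r\in\mathbb Z/L_0\mathbb Z$, such that
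\begin{equation}\label{eq:asym}
a_m=\rho^m\pi_r(m)+O((\rho')^m),\qquad m\equiv r\pmod{L_0}.
\end{equation}
The set $J=\{r:\pi_r\ne0\}$ is non-empty, and $\pi_r$ has a positive leading coefficient for $r\in J$.

Let $\Gamma$ be the subgroup of $\mathbb Z/L_0\mathbb Z$ generated by the support of the L\'evy measure $\nu$. Then $a_m=0$ unless the residue of $m$ lies in $\Gamma$, so $J\subseteq\Gamma$. The compound Poisson recursion $ma_m=\sum_ii\nu(i)a_{m-i}$ gives
\[
a_{m+i}\ge\frac{i\nu(i)}{m+i}\,a_m .
\]
Hence $J+i\subseteq J$ whenever $\nu(i)>0$, and so $J=\Gamma$. Every section of $a$ modulo $L_0$ therefore either vanishes or has $\rho^{-L_0}$ as its only pole of minimal modulus. By (S), $a\in\mathcal P$.

For (ii), take $r\in\Gamma$ and $m\equiv r$. By \eqref{eq:asym}, the ratio of $a_m$ to $(1+m)^{\deg\pi_r}\rho^m$ is at most a constant $C$ for all such $m$, and at least $1/C$ for all large ones. For large multiples $L$ of $L_0$, it follows that
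\[
a_{m+L}\ge C^{-2}\rho^La_m\ge\kappa^La_m\qquad\text{for all }m\in\N.
\]
Thus $(1-\kappa^Lt^L)a(t)$ has non-negative coefficients. Its sections modulo $L_0$ are those of $a$ multiplied by $1-\kappa^Lt^{L/L_0}$, which does not vanish at $\rho^{-L_0}$. So (S) applies again.
\end{proof}

\begin{proposition}\label{prop:char}
A distribution on $\N^2$ is both CDPH and infinitely divisible if and only if its pgf has the form
\begin{equation}\label{eq:prod}
G(x,y)=x^{k_1}y^{k_2}\,a(xy)\,b(x)\,c(y),
\end{equation}
where $k\in\N^2$ and $a,b,c$ are rational compound Poisson pgf's such that $b,c\in\mathcal P$ and
\begin{equation}\label{eq:cond}
a\in\mathcal P\qquad\text{or}\qquad\rho(a)<\rho(b)\rho(c).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that the distribution is CDPH and infinitely divisible. Corollary \ref{cor:classes}(i) gives \eqref{eq:prod} with compound Poisson pgf's $a,b,c$. The coefficient of $y^{k_2}$ in $G$ is $a(0)c(0)x^{k_1}b(x)$. By \eqref{eq:pgf}, it is also a non-negative linear combination of the series $x^mB_j(x)$ with $m\le k_2$. Hence $b\in\mathcal P$, and likewise $c\in\mathcal P$. It follows from \eqref{eq:prod} that $a$ is rational.

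Assume that $a\notin\mathcal P$. By Lemma \ref{lem:uni}(i), $a$ has a pole $t_0$ of modulus $1/\rho(a)$ such that $t_0/|t_0|$ is not a root of unity. Then $G$ has a pole along the curve $xy=t_0$, so $t_0$ is a pole of some $A_j$. By (B), it is not a pole of $A_j$ of minimal modulus. Therefore $\rho(a)<\rho(A_j)$.

Choose $i$ and $l$ such that $x^i$ and $y^l$ have positive coefficients in $B_j$ and $C_j$. By \eqref{eq:pgf}, the probability of the point $(m+i,m+l)$ is at least a fixed positive multiple of the $m$-th coefficient of $A_j$. By \eqref{eq:prod}, this probability equals
\[
\sum_h a_h\,b_{m+i-k_1-h}\,c_{m+l-k_2-h},
\]
whose $m$-th root has upper limit at most $\max\{\rho(a),\rho(b)\rho(c)\}$. We obtain
\[
\rho(a)<\rho(A_j)\le\max\{\rho(a),\rho(b)\rho(c)\},
\]
which proves \eqref{eq:cond}.

Conversely, \eqref{eq:prod} is infinitely divisible. If $a\in\mathcal P$, it is CDPH by Lemma \ref{lem:repr}. Otherwise, choose positive $\kappa_1<\rho(b)$ and $\kappa_2<\rho(c)$ with $\kappa:=\kappa_1\kappa_2>\rho(a)$. By Lemma \ref{lem:uni}(ii), there is an $L$ such that
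\[
\widetilde b(x):=(1-\kappa_1^Lx^L)b(x),\qquad\widetilde c(y):=(1-\kappa_2^Ly^L)c(y)
\]
both lie in $\mathcal P$. Put $\widetilde a(t):=a(t)/(1-\kappa^Lt^L)$. Its sections modulo $L$ are those of $a$ divided by $1-\kappa^Lt$. A non-zero section of $a$ converges beyond $\kappa^{-L}$ and is positive at that point. Hence $\widetilde a\in\mathcal P$ by (S). Finally,
\[
a(xy)b(x)c(y)=\widetilde a(xy)\,\widetilde b(x)\,c(y)+\widetilde a(xy)\,\kappa_1^Lx^Lb(x)\,\widetilde c(y),
\]
and Lemma \ref{lem:repr} completes the proof.
\end{proof}

\begin{remark}
The second alternative in \eqref{eq:cond} is needed. Let $b$ and $c$ be geometric with $\rho(b)=\rho(c)=1/2$, and let $a$ have L\'evy measure $\nu(m)=(2+2\cos m)5^{-m}/m$. Then $a$ is rational with poles $5$ and $5e^{\pm\mathrm i}$, so $a\notin\mathcal P$, while \eqref{eq:prod} is CDPH. The factors in \eqref{eq:prod} are determined by the L\'evy measure of $G$. Thus the independent common shock of this CDPH distribution is not phase-type.
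\end{remark}

\begin{remark}
Divisibility into a fixed number $m$ of pieces does not force \eqref{eq:prod}, even at bounded order. Let $t=1/m$ and $0<\varepsilon\le t^3$. The coefficients $c_i$ of $(1-x)^{-t}$ satisfy $c_{i-1}\le c_i/t$. Hence the coefficient of $x^iy^j$ in the $t$-th power of
\[
\frac{1+\varepsilon x^2y}{(1-x)(1-y)}
\]
is at least $c_ic_j\big(1-\sum_{l\ge1}|\binom tl|\big)=0$. Replacing $(x,y)$ by $(x/2,y/2)$ and normalizing gives a CDPH distribution that is an $m$-fold convolution power and is not of the form \eqref{eq:prod}.
\end{remark}

\section{Approximation by CDPH distributions of a given order}\label{sec:approx}

For a distribution $g$ on $\N^2$ and $n\ge2$, define
\[
\delta_n(g):=\inf\{\|f-g\|:\ f\text{ is CDPH of order at most }n\},
\]
where $\|\cdot\|$ is the $\ell^1$ norm. We use the same norm for the coefficients of a power series. Since finitely supported laws are CDPH, $\delta_n(g)\to0$. We now ask how fast this can happen when $g$ is infinitely divisible and not classical. Let
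\[
\tow(0):=1,\qquad\tow(j+1):=2^{\tow(j)},\qquad\log^*t:=\min\{j:\tow(j)\ge t\}.
\]

\subsection{An infinitely divisible law with very accurate approximations}

We construct a mixture of pairs of independent geometric variables. Each component creates negative coefficients in the logarithm of the pgf, but only far from the origin. The next component has a slightly heavier tail, and an exponentially smaller weight is enough for it to cancel them. The inequality that we verify is of the kind used for subexponential sequences (cf.\ Chover et al.\ (1973)).

\begin{proposition}\label{prop:fast}
There is an infinitely divisible law $g^*$ on $\N^2$ whose L\'evy measure charges every point of $\N^2\setminus\{0\}$, and for which $\delta_n(g^*)\le1/\tow(n)$ for all $n\ge2$.
\end{proposition}

\begin{proof}
For $i\ge1$, put
\[
T_i=\tow(i+3),\qquad\varepsilon_i=T_i^{-4},\qquad r_i=\frac{i}{2(i+1)},\qquad\gamma_i=\frac1{(i+1)^2}.
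\]
Then $r_i/r_{i+1}=1-\gamma_i$, $\gamma_iT_i\ge8$ and $\varepsilon_{i+1}=2^{-4T_i}$. Let
\[
W_i(x,y):=\frac{\varepsilon_i}{(1-r_ix)(1-r_iy)}=\sum_u\varepsilon_ir_i^{|u|}z^u,\qquad W:=\sum_{i\ge1}W_i .
\]
We have $\|W\|\le4\sum_i\varepsilon_i<1$. Let $g^*$ have pgf $(1+W)/(1+\|W\|)$.

We claim that $W^2\preceq W$, where $\preceq$ compares coefficients. For $i<l$, summing two geometric series gives
\[
W_iW_l\preceq\varepsilon_i(1-r_i/r_l)^{-2}W_l\preceq\varepsilon_i\gamma_i^{-2}W_l.
\]
Since $\sum_i\varepsilon_i\gamma_i^{-2}\le\frac14$, we obtain $2\sum_{i<l}W_iW_l\preceq\frac12W$.

Next, put $s=|u|+2$. The coefficient of $z^u$ in $W_i^2$ is
\[
\varepsilon_i^2(u_1+1)(u_2+1)r_i^{|u|}\le\tfrac14\varepsilon_i^2s^2r_i^{|u|}.
\]
If $s\le T_i^2$, this is at most $\frac14\varepsilon_ir_i^{|u|}$. If $s>T_i^2$, we use $s^2e^{-\gamma_is/2}\le3\gamma_i^{-2}$ to get
\[
\varepsilon_i^2s^2(r_i/r_{i+1})^{|u|}\le2\varepsilon_i^2s^2e^{-\gamma_is}\le6\varepsilon_i^2\gamma_i^{-2}e^{-4T_i}\le\varepsilon_{i+1},
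\]
so the coefficient is at most $\frac14\varepsilon_{i+1}r_{i+1}^{|u|}$. Thus $W_i^2\preceq\frac14(W_i+W_{i+1})$, and summing over $i$ proves the claim.

It follows that $W^{m+1}\preceq W^m$ for all $m\ge1$. Therefore
\begin{equation}\label{eq:logW}
\log(1+W)=\sum_{m\text{ odd}}\Big(\frac{W^m}m-\frac{W^{m+1}}{m+1}\Big)\succeq\frac W2 .
\end{equation}
So $g^*$ is compound Poisson, with a L\'evy measure that is positive at every $u\ne0$.

Finally, let $f$ have pgf proportional to $1+W_1+\dots+W_{n-2}$. It is CDPH of order $n$, with $|\mathcal E|=1$, $\bm P=(0)$ and $\bm Q_1=\bm Q_2=\diag(0,r_1,\dots,r_{n-2})$. Moreover,
\[
\|f-g^*\|\le2\sum_{i\ge n-1}\|W_i\|\le16\,\varepsilon_{n-1}\le1/\tow(n).\qedhere
\]
\end{proof}

\begin{remark}
The same calculation shows that Corollary \ref{cor:classes}(iv) fails for finite mixtures with arbitrary components. The pgf $F(t)=1-\sqrt{1-t}$ satisfies $F^2=2F-t\preceq2F$. Hence $W=\frac14F(x)F(y)$ satisfies $W^2\preceq W$. By \eqref{eq:logW}, the mixture $\frac45+\frac15F(x)F(y)$ of two product laws is infinitely divisible and not classical.
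\end{remark}

\subsection{Negative coefficients in the logarithm of a polynomial}

For the opposite bound we need a quantitative form of Section \ref{sec:jumps}. Take $x=e^{\theta_1}$, $y=e^{\theta_2}$ and the directions $(1,0)$, $(0,1)$, $(1,-1)$, so that
\[
\omega(u)=u_1^2u_2^2(u_1-u_2)^2,\qquad\mathcal D=(x\partial_x)^2(y\partial_y)^2(x\partial_x-y\partial_y)^2.
\]
On $\N^2$, the weight $\omega$ vanishes on $\mathcal L$ and satisfies $1\le\omega(u)\le|u|^6$ elsewhere. For a real polynomial $N(x,y)$ with $N(0)=1$, write
\[
\log N=\sum_u\ell_N(u)z^u,\qquad H_N:=\mathcal D\log N=\sum_uh_N(u)z^u,\qquad h_N=\omega\,\ell_N.
\]
The function $H_N$ is a polynomial divided by $N^6$.

If $N$ has total degree at most $D$ and no zero in the open bidisc with radii $R=(R_1,R_2)$, then
\begin{equation}\label{eq:coef}
|\ell_N(u)|\,R^u\le D.
\end{equation}
This is a standard estimate (cf.\ Barvinok (2016)). Indeed, for $z$ on the torus with these radii, $N(tz)=\prod_i(1-\lambda_it)$ with at most $D$ factors and $|\lambda_i|\le1$. The homogeneous part of $\log N$ of degree $m$ therefore equals $-\sum_i\lambda_i^m/m$ at $z$, and integration over the torus gives \eqref{eq:coef}.

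Let $\mathcal N_j$ be the set of real polynomials of total degree at most $j$ with $N(0)=1$ and no zero in the open unit bidisc. In particular, $\mathcal N_0=\{1\}$. The factorization above gives $|N|\le2^j$ on the unit torus, and $\mathcal N_j$ is closed by Hurwitz's theorem, so it is compact. On these sets we use the continuous pseudometric
\[
\dist(N,N'):=\max_{|x|,|y|\le1/2}|H_N-H_{N'}|.
\]
Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
|h_N(u)-h_{N'}(u)|\le2^{|u|}\dist(N,N').
\end{equation}

We call $\sigma\in(0,1)$ a \emph{margin} of $N$ if there is a point $(x,y)\in\C^2$ such that
\begin{itemize}
\item $|x|,|y|\le1/\sigma$;
\item $N$ has no zero in the closed bidisc with radii $(1+\sigma)|x|$ and $(1+\sigma)|y|$; and
\item $|H_N(x,y)|>H_N(|x|,|y|)+\sigma$.
\end{itemize}
A margin certifies that $H_N$ has a negative coefficient. Unlike the latter statement, it can be expressed by a first-order formula over the reals.

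\begin{lemma}\label{lem:margin}
Let $N$ be a non-constant real polynomial with $N(0)=1$. If $N$ has no non-constant real factor that is a polynomial in $x$ alone, in $y$ alone, or in $xy$ alone, then $N$ has a margin.
\end{lemma}

\begin{proof}
Let $F$ be an irreducible polynomial factor of $N$, so that $F(0)\ne0$. If $F$ were flat, Lemma \ref{lem:local}(i) would give $\partial_wF=cF$ for one of the three directions. Comparing constant terms gives $c=0$, so $F$ would be a polynomial in $x$, $y$ or $xy$ alone. Hence no factor is flat. By Lemma \ref{lem:local}(ii), all but finitely many zeros of $N$ in $(\C\setminus\{0\})^2$ are regular. Choose $\xi>0$ different from the value of $|y|/|x|$ at each exceptional zero.

Let $t_0\in(0,\infty)$ be the least $t$ such that $N$ has a zero in the closed bidisc with radii $(t,\xi t)$. Then $N$ has a zero $z^*$ on the torus with radii $R^*=(t_0,\xi t_0)$. Otherwise $1/N$ would stay bounded on the tori with radii $sR^*$ as $s\uparrow1$, and hence on the whole open bidisc by the maximum principle.

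The zero $z^*$ is regular, so $|H_N(sz^*)|\to\infty$ as $s\uparrow1$. The real point $R^*$ is either not a zero of $N$ or a regular one. In both cases $H_N(sR^*)$ is bounded above as $s\uparrow1$, by Lemma \ref{lem:local}(iii). Fix $s<1$ with $|H_N(sz^*)|>H_N(sR^*)+1$. The point $sz^*$ shows that every sufficiently small $\sigma$ is a margin.
\end{proof}

To bound margins from below, we use effective quantifier elimination in the following form, which is a consequence of Theorem 14.16 in Basu et al.\ (2006).
\begin{itemize}
\item[(Q)] Consider a first-order formula over the reals with $v$ variables, one of them free, built from integer polynomials of degree at most $e\ge2$ with coefficients of bit size at most $\tau$. It is equivalent to a Boolean combination of sign conditions on finitely many univariate integer polynomials with coefficients of bit size at most $\tau e^{2^{O(v)}}$.
\end{itemize}

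\begin{lemma}\label{lem:step}
There is an absolute positive integer $c_0$ with the following property. Let $1\le j\le D$ and $p\ge1$ be integers, and put $K:=2^{2^{c_0D^2}}$ and $L:=2^{pK}$. If $N\in\mathcal N_j$ and $\dist(N,\mathcal N_{j-1})\ge2^{-p}$, then there is a $u$ with
\[
|u|\le L\qquad\text{and}\qquad h_N(u)\le-2^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact set of all $N$ satisfying the hypothesis. No $N\in\mathcal K$ is constant. Nor has it a factor of the kind excluded in Lemma \ref{lem:margin}, since dividing by that factor would give an element of $\mathcal N_{j-1}$ at distance zero from $N$. So every $N\in\mathcal K$ has a margin. A margin of $N$ is also a margin of all polynomials in $\mathcal N_j$ with sufficiently close coefficients, and every smaller positive number is again a margin. By compactness, the set $I$ of margins common to all $N\in\mathcal K$ is a non-empty interval with left endpoint zero.

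The statement $\sigma\in I$ is a first-order formula. Its quantified variables are the coefficients of $N$ and of a competitor $N'\in\mathcal N_{j-1}$, together with the real parts, imaginary parts and moduli of a bounded number of complex numbers. There are $O(D^2)$ of them. After clearing denominators, the polynomials involved have degree $O(D)$ and integer coefficients of bit size at most $2p+D^{O(1)}$. By (Q), the number $\sup I$ is a positive root of a non-zero integer polynomial of bit size $\tau'\le p\,2^{2^{O(D^2)}}$. Cauchy's bound on roots gives $\sup I\ge2^{-\tau'-1}$. Hence, if $c_0$ is large enough,
\[
\sigma:=2^{-pK/4}=L^{-1/4}\in I.
\]
By enlarging $c_0$, we may assume that $\sigma$ is smaller than $1/D$ and than any prescribed positive absolute constant.

Now take $N\in\mathcal K$. Let $z=(x,y)$ be a point associated with the margin $\sigma$, and put $R=(|x|,|y|)$. Both radii are positive because $H_N$ vanishes on the axes. With $h_N^-=\max\{-h_N,0\}$, we have
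\[
2\sum_uh_N^-(u)R^u\ge|H_N(z)|-H_N(R)>\sigma.
\]
Applying \eqref{eq:coef} with radii $(1+\sigma)R$ gives, for small $\sigma$,
\[
\sum_{|u|>\sigma^{-2}}h_N^-(u)R^u\le\frac1\sigma\sum_{m>\sigma^{-2}}(m+1)m^6(1+\sigma)^{-m}\le\frac\sigma4 .
\]
There are at most $\sigma^{-4}$ remaining indices, so one of them satisfies $h_N^-(u)R^u\ge\sigma^5/4$. For this index, $|u|\le\sigma^{-2}\le L$ and $R^u\le\sigma^{-|u|}$. Therefore
\[
h_N^-(u)\ge\tfrac14\,\sigma^{5+\sigma^{-2}}\ge2^{-\sigma^{-4}}=2^{-L}.\qedhere
\]
\end{proof}

Lemma \ref{lem:step} is weak when $N$ is very close to a polynomial of lower degree. We deal with this by a pigeonhole argument over rapidly decreasing scales. The device is familiar from regularity lemmas, where it also produces towers (cf.\ Gowers (1997)).

\begin{lemma}\label{lem:iterate}
Let $D,p_0\ge1$ be integers, let $K$ be as in Lemma \ref{lem:step}, and define $p_j:=2^{4Kp_{j-1}}$ for $j\ge1$. If $N\in\mathcal N_D$ and $\dist(N,1)\ge2^{-p_0}$, then $\ell_N(u)\le-2^{-p_D}$ for some $u\notin\mathcal L$.
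\end{lemma}

\begin{proof}
Let $j$ be the least index with $\dist(N,\mathcal N_j)<2^{-p_j}$. The hypotheses give $1\le j\le D$. Choose $N'\in\mathcal N_j$ with $\dist(N,N')<2^{-p_j}$. By the minimality of $j$,
\[
\dist(N',\mathcal N_{j-1})\ge2^{-p_{j-1}}-2^{-p_j}\ge2^{-2p_{j-1}}.
\]
Apply Lemma \ref{lem:step} to $N'$ with $p=2p_{j-1}$, so that $L^2=p_j$ and $L\ge8$. We obtain $u$ with $|u|\le L$ and $h_{N'}(u)\le-2^{-L}$. By \eqref{eq:cauchy},
\[
h_N(u)\le-2^{-L}+2^{L-L^2}\le-2^{-L-1}.
\]
Thus $u\notin\mathcal L$, and $\ell_N(u)\le-2^{-L-1}L^{-6}\le-2^{-L^2}\le-2^{-p_D}$.
\end{proof}

\subsection{A lower bound for every non-classical infinitely divisible law}

\begin{proposition}\label{prop:slow}
Let $g$ be an infinitely divisible law on $\N^2$ that is not classical. There is an integer $C$, depending only on $g$, such that
\[
\delta_n(g)\ge\frac1{\tow(2n+\log^*n+C)}\qquad\text{for all }n\ge2.
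\]
\end{proposition}

\begin{proof}
Let $g$ have drift $k$ and L\'evy measure $\nu$ of total mass $\Lambda$, and fix $u^*\notin\mathcal L$ with $\nu(u^*)>0$. Let $f$ be CDPH of order at most $n$, with pgf $G$ and denominator $\Delta$ as in \eqref{eq:den}. Put $\eta:=2e^{2\Lambda}\|f-g\|$. We may assume that $\eta\le\min\{1,\nu(u^*)/2\}$, since otherwise $\|f-g\|$ exceeds a positive constant depending only on $g$.

Define
\[
F(z):=\sum_{u\in\N^2}f(k+u)z^u,\qquad G_0(z):=\exp\Big(\sum_u\nu(u)(z^u-1)\Big).
\]
Then $\|F-G_0\|\le\|f-g\|$. The norm is submultiplicative, so $\|1/G_0\|\le e^{2\Lambda}$. Hence $\|F/G_0-1\|\le\eta/2\le1/2$, and $\|\log(F/G_0)\|\le\eta$. It follows that $F$ has no zero in the closed unit bidisc. Moreover, for $u\ne0$, the coefficient of $z^u$ in $\log F$ is within $\eta$ of $\nu(u)$.

Next, $N:=F\Delta/F(0)$ is a polynomial of total degree at most $D:=2n+2|k|$. To see this, note that $z^kF$ is obtained from $G$ by subtracting the terms with $u_2<k_2$, subtracting those with $u_1<k_1$, and adding back the finitely many terms with both properties. By \eqref{eq:pgf}, the terms with $u_2=i$ form a linear combination of the series $y^ix^mB_j(x)$ with $m\le i$. Multiplying these by $\Delta$ gives polynomials of degree at most $2n+2i$. The terms with $u_1=i$ are treated in the same way, and the terms added back have degree at most $|k|$. Thus $N\in\mathcal N_D$.

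The coefficients of $\log\Delta$ vanish outside $\mathcal L$. Therefore
\begin{equation}\label{eq:close}
|\ell_N(u)-\nu(u)|\le\eta\qquad\text{for all }u\notin\mathcal L.
\end{equation}
In particular, $h_N(u^*)\ge\nu(u^*)/2$. By \eqref{eq:cauchy}, we have $\dist(N,1)\ge2^{-p_0}$ for an integer $p_0\ge1$ depending only on $g$. Since $\nu\ge0$, Lemma \ref{lem:iterate} and \eqref{eq:close} give $\eta\ge2^{-p_D}$.

It remains to estimate $p_D$. The numbers $s_j:=8Kp_j$ satisfy $s_j=8K\,2^{s_{j-1}/2}\le2^{s_{j-1}}$, so that
\[
p_D\le s_D\le\tow(D+\log^*s_0).
\]
Since $K=2^{2^{c_0D^2}}$ and $D=2n+2|k|$, we have $\log^*s_0\le\log^*n+C'$, where $C'$ depends only on $g$. Consequently,
\[
\|f-g\|\ge\frac{1}{2e^{2\Lambda}\,\tow(2n+2|k|+\log^*n+C'+1)}.
\]
The factor $2e^{2\Lambda}$ is absorbed by increasing the height by a constant.
\end{proof}

Combining Propositions \ref{prop:fast} and \ref{prop:slow} gives the following result.

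\begin{corollary}
The law $g^*$ of Proposition \ref{prop:fast} satisfies $n\le\log^*(1/\delta_n(g^*))\le2n+\log^*n+O(1)$.
\end{corollary}

\begin{remark}
The lower bound depends on infinite divisibility, and not merely on $g$ lying outside the CDPH class. If the weights $\varepsilon_i$ in Proposition \ref{prop:fast} are replaced by any smaller positive ones, the pgf still has infinitely many poles, so the law is not CDPH. In this way $\delta_n$ can be made to decrease faster than any prescribed positive sequence.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have characterized the infinitely divisible CDPH distributions. If CDPH claim counts are the increments of a compound Poisson process, then every event affects one line only or produces the same number of claims in both. The hidden Markov state cannot create any other kind of jump. Analogous restrictions hold for several multivariate phase-type classes, in discrete and continuous time. They concern exact representation: a CDPH distribution of modest order can still be extremely close to an infinitely divisible law with jumps of all sizes. For such non-classical targets on $\N^2$, the smallest possible errors are reciprocals of towers whose height is linear in the order.

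Three questions remain open. The leading constant in the height of the tower lies between one and two, and we have not determined it. The lower bound has been proved only for bivariate counts, so its analogues in higher dimensions and in continuous time are still to be examined. Finally, we do not know whether the linear spans in Corollary \ref{cor:reward} can be replaced by the convex cones generated by the rewards.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Assaf, D., Langberg, N.\,A., Savits, T.\,H., and Shaked, M. (1984). Multivariate phase-type distributions. \emph{Operations Research}, 32:688--702.

Balakrishnan, N. and Lai, C.-D. (2009). \emph{Continuous Bivariate Distributions}, 2nd edition. Springer.

Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

Basu, S., Pollack, R., and Roy, M.-F. (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

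Bernardoff, P. (2006). Which multivariate gamma distributions are infinitely divisible? \emph{Bernoulli}, 12:169--189.

Berstel, J. and Reutenauer, C. (2011). \emph{Noncommutative Rational Series with Applications}. Cambridge University Press.

Bladt, M. (2023). A tractable class of multivariate phase-type distributions for loss modeling. \emph{North American Actuarial Journal}, 27:710--730.

Bladt, M., Cheung, E.\,C.\,K., Peralta, O., and Woo, J.-K. (2025). Modeling discrete common-shock risks through matrix distributions. arXiv:2502.21172.

Bladt, M. and Nielsen, B.\,F. (2017). \emph{Matrix-Exponential Distributions in Applied Probability}. Springer.

Bladt, M., Peralta, O., and Yslas, J. (2025). Assessing continuous common-shock risk through matrix distributions. arXiv:2507.15637.

Bladt, M. and Yslas, J. (2023). Robust claim frequency modeling through phase-type mixture-of-experts regression. \emph{Insurance: Mathematics and Economics}, 111:1--22.

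Chover, J., Ney, P., and Wainger, S. (1973). Functions of probability measures. \emph{Journal d'Analyse Math\'ematique}, 26:255--302.

Dwass, M. and Teicher, H. (1957). On infinitely divisible random vectors. \emph{Annals of Mathematical Statistics}, 28:461--470.

Gowers, W.\,T. (1997). Lower bounds of tower type for Szemer\'edi's uniformity lemma. \emph{Geometric and Functional Analysis}, 7:322--337.

Griffiths, R.\,C. (1984). Characterization of infinitely divisible multivariate gamma distributions. \emph{Journal of Multivariate Analysis}, 15:13--20.

Holgate, P. (1964). Estimation for the bivariate Poisson distribution. \emph{Biometrika}, 51:241--245.

Horn, R.\,A. and Steutel, F.\,W. (1978). On multivariate infinitely divisible distributions. \emph{Stochastic Processes and their Applications}, 6:139--151.

Kulkarni, V.\,G. (1989). A new class of multivariate phase type distributions. \emph{Operations Research}, 37:151--158.

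Lee, S.\,C.\,K. and Lin, X.\,S. (2012). Modeling dependent risks with multivariate Erlang mixtures. \emph{ASTIN Bulletin}, 42:153--180.

Lindskog, F. and McNeil, A.\,J. (2003). Common Poisson shock models: applications to insurance and credit risk modelling. \emph{ASTIN Bulletin}, 33:209--238.

Maier, R.\,S. (1991). The algebraic construction of phase-type distributions. \emph{Stochastic Models}, 7:573--602.

Navarro, A.\,C. (2019). \emph{Order Statistics and Multivariate Discrete Phase-Type Distributions}. PhD thesis, Technical University of Denmark.

Peralta, O. (2026). Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes. arXiv:2605.15395.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Scott, A.\,D. and Sokal, A.\,D. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. \emph{Acta Mathematica}, 213:323--392.

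Soittola, M. (1976). Positive rational sequences. \emph{Theoretical Computer Science}, 2:317--322.

Steutel, F.\,W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.

Widder, D.\,V. (1941). \emph{The Laplace Transform}. Princeton University Press.

\endgroup
\end{document}
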